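\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Scheduling with a Unit-Time Loading--Unloading Server\\ Is Strongly NP-Hard on Three Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study makespan minimisation on a fixed number \(m\) of identical machines that share one server. The server loads each job in one time unit and unloads it in one time unit as soon as its processing ends. Without the server, the problem is solvable in pseudo-polynomial time for every fixed \(m\). We ask whether the server destroys this property, and by how much. We prove that the decision problem is strongly NP-complete for every fixed \(m\ge3\). For every fixed \(m\ge4\) and \(\varepsilon>0\), we further show that, unless \(\mathrm P=\mathrm{NP}\), no pseudo-polynomial algorithm has additive error \(O((C^*)^{1/4-\varepsilon})\), where \(C^*\) is the optimal makespan. For two machines, in contrast, we construct a schedule with makespan at most \(C^*+6\) in pseudo-polynomial time.

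\section{Introduction}
\label{sec:introduction}

A manufacturing cell often consists of a few machines and one robot that places each part on a machine and later removes it. The robot's movements are short and of nearly constant duration. One might therefore expect that planning such a cell is essentially a matter of balancing the machine loads, and that collisions at the robot can be avoided by ordering the jobs suitably. We show that this expectation is almost correct for two machines and fails from three machines on.

We consider the problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\). A common server performs a unit loading operation immediately before the non-preemptive processing of each job and a unit unloading operation immediately after it. The number \(m\) of identical machines is fixed.

The complexity of models in which the server only loads jobs was studied by Kravchenko and Werner \cite{KW1997}, Hall et al.\ \cite{HPS2000} and Brucker et al.\ \cite{Brucker2002}. With unit loading times, the two-machine problem has a pseudo-polynomial algorithm, while the problem with a variable number of machines is strongly NP-hard \cite{KW1997}. For two machines with both loading and unloading, Jiang et al.\ \cite{Jiang2015} analysed list scheduling and the longest-processing-time rule in the unit case. Elidrissi et al.\ \cite{Elidrissi2024} gave exact formulations and heuristics for job-dependent server times.

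The closest earlier results are due to Hasani and Werner. In \cite{HW2026a}, they bounded the performance of list-based rules for \(m\ge3\) and proved that the unit problem is strongly NP-complete when \(m\) is part of the input. Their reduction makes all execution lengths multiples of \(2m\), so that server conflicts can be avoided, and the difficulty lies in balancing the loads. In \cite{HW2026b}, they considered two machines with \(s_j=t_j=s\). They proved NP-completeness for each fixed \(s\) and strong NP-completeness when \(s\) is part of the input, and they left open the strong NP-hardness of the two-machine problem with fixed \(s\).

Both strong hardness results thus need an unbounded parameter, either \(m\) or \(s\). For fixed \(m\), load balancing has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS) \cite{Sahni1976}. This suggests a way to isolate the effect of the server: \emph{given enough time to balance the loads exactly, how close to the optimal makespan \(C^*\) can an algorithm get?} To our knowledge, this question has not been considered before.

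We prove three results. First, the decision problem is strongly NP-complete for every fixed \(m\ge3\). Second, for fixed \(m\ge4\) and \(\varepsilon>0\), no pseudo-polynomial algorithm guarantees
\[
        C_{\max}\le C^*+O\bigl((C^*)^{1/4-\varepsilon}\bigr),
\]
unless \(\mathrm P=\mathrm{NP}\). Third, for \(m=2\), there is a pseudo-polynomial algorithm with
\[
        C_{\max}\le C^*+6 .
\]
We do not settle whether the two-machine problem can be solved exactly in pseudo-polynomial time.

The two hardness proofs rest on the same mechanism. A stream of very short jobs imposes a rhythm on the server. Every long job has the wrong length for this rhythm and must contain an interruption of it. The deadline permits so few interruptions that each must be shared by \(m\) long jobs, and this forces arithmetic relations between their lengths. For three machines, we start from \textsc{Numerical Matching with Target Sums}, as do the reductions with unbounded server times in \cite{HPS2000,HW2026b}. Representing a matched triple by two jobs inside a third also appears in \cite{HW2026b}. What is new is the way in which unit server operations force this nesting.

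Section~\ref{sec:definition} fixes the notation. Section~\ref{sec:three} proves strong NP-completeness, and Section~\ref{sec:four} proves the lower bound on the additive error. Section~\ref{sec:two} presents the two-machine algorithm.

\section{Problem Definition and Basic Properties}
\label{sec:definition}

There are \(n\) jobs with integer processing times \(p_j\ge1\). As in \cite{HW2026a}, the \emph{length} of job \(J_j\) is \(e_j=p_j+2\ge3\), and \(E=\sum_j e_j\). We also write \(e(\cdot)\) for the length of a job or the total length of a set of jobs. An algorithm is pseudo-polynomial if its running time is polynomial in \(E\).

Slot \(t\) is the interval \([t,t+1)\). A job started at integer time \(S_j\ge0\) occupies its machine until \(C_j=S_j+e_j\) and uses the server in slots \(S_j\) and \(C_j-1\). No two server operations may share a slot.

Consider a schedule with makespan at most \(T\), and the slots \(0,\ldots,T-1\). A slot is \emph{free} if it contains no server operation. An \emph{idle unit} is a pair consisting of a slot and a machine that is unoccupied in it. There are
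\begin{equation}
\label{eq:budgets}
        T-2n \ \text{ free slots}
        \qquad\text{and}\qquad
        mT-E \ \text{ idle units}.
\end{equation}
A \emph{mark} of a machine is a time at which one of its jobs starts or completes.

\begin{lemma}
\label{lem:marks}
{\rm(a)} If the jobs on each machine do not overlap and any two marks of different machines differ by at least two, then the schedule is feasible.

{\rm(b)} Suppose that no machine is idle in slots \(t-1\) and \(t\) of a feasible schedule. Then slot \(t-1\) contains an unloading if and only if slot \(t\) contains a loading.
\end{lemma}

\begin{proof}
A mark \(t\) uses the server only in slots \(t-1\) and \(t\), and operations on the same machine cannot collide. This proves (a). In (b), both conditions state that some machine changes jobs at time \(t\).
\end{proof}

The next lemma transfers hardness to a larger number of machines.

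\begin{lemma}
\label{lem:add-machine}
Let \(T\ge1\) and \(D\ge0\) be integers. Let \(\mathcal I'\) arise from an instance \(\mathcal I\) by adding one machine and one job of length \(T+2\). Then
\[
\begin{aligned}
        C^*(\mathcal I)\le T
        &\quad\Longrightarrow\quad C^*(\mathcal I')\le T+2,\\
        C^*(\mathcal I')\le T+2+D
        &\quad\Longrightarrow\quad C^*(\mathcal I)\le T+4D .
\end{aligned}
\]
\end{lemma}

\begin{proof}
For the first implication, start the new job at time zero on the new machine and delay all other jobs by one unit.

For the second, suppose first that \(D=0\). The new job has a machine to itself and uses the server in slots \(0\) and \(T+1\). Hence all other jobs lie in \([1,T+1)\). If \(D\ge1\), the other jobs on the machine of the new job have total length at most \(D\). Process them consecutively on another machine from time \(T+2+D\). This gives a schedule for \(\mathcal I\) with makespan at most \(T+2+2D\le T+4D\).
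\end{proof}

\section{Complexity of the Three-Machine Problem}
\label{sec:three}

An instance of \textsc{Numerical Matching with Target Sums} (NMTS) consists of positive integers \(a_i,b_i,c_i\), \(i=1,\ldots,N\), with \(\sum_i a_i+\sum_i b_i=\sum_i c_i\). It asks whether these items can be partitioned into \(N\) triples \((a_i,b_j,c_k)\) with \(a_i+b_j=c_k\). The problem is strongly NP-complete \cite[Problem SP17]{GJ1979}.

Let \(M\) be one more than twice the largest item. Add \(M\) to each \(a_i\), \(2M\) to each \(b_i\) and \(3M\) to each \(c_i\). This preserves the answer and ensures the following property.
\begin{itemize}
\item[(P)] All items are at least two, and every \(c\)-item is larger than every \(a\)-item and every \(b\)-item. No \(c\)-item is the sum of two \(a\)-items or of two \(b\)-items.
\end{itemize}

\subsection{The construction}

Let \(m=3\) and \(V=\sum_i c_i\). For each of the \(3N\) items \(v\), create a \emph{long job} of length \(3v-1\). Add \(f\) \emph{fillers} of length three and set the deadline \(T\), where
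\[
        f=V-4N+2,
        \qquad
        T=3V-5N+4 .
\]
Since \(n=f+3N\) and \(E=3f+6V-3N\), we have
\begin{equation}
\label{eq:three-budgets}
        3T-E=6,
        \qquad
        T-2n-f=N-2 .
\end{equation}

\begin{lemma}
\label{lem:three-yes}
If the NMTS instance is feasible, then \(C^*\le T\).
\end{lemma}

\begin{proof}
We process one matched triple \((a,b,c)\) per round. Let \(X,Y,Z\) be the corresponding jobs. A round begins with the machines available at times \(t\), \(t+2\) and \(t+4\), and initially \(t=0\). From these times on, the machines work without interruption:
\begin{itemize}
\item the first processes \(Z\);
\item the second processes \(X\) and then \(b-2\) fillers;
\item the third processes \(a-2\) fillers and then \(Y\).
\end{itemize}
With \(t'=t+3c-5\), they finish at times \(t'+4\), \(t'\) and \(t'+2\), respectively. The next round therefore begins at \(t'\), after renaming the machines. The marks of the round are
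\[
        t,\quad t+2,\quad t+4,\ t+7,\ \ldots,\ t',\quad t'+2,\quad t'+4,
\]
and each belongs to one machine; see Figure~\ref{fig:round}. By Lemma~\ref{lem:marks}(a), the rounds form a feasible schedule. Its makespan is \(\sum_i(3c_i-5)+4=T\), and it contains \(\sum_i(c_i-4)=f-2\) fillers.

Place one more filler in \([1,4)\) on the machine that starts at time \(4\). Place the last one in \([T-4,T-1)\) on the machine that finishes at time \(T-4\). Their server slots \(1\), \(3\), \(T-4\) and \(T-2\) are free.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[x=0.65cm,y=0.8cm,font=\small]
\draw[fill=black!8] (0,2) rectangle (17,2.6);   \node at (8.5,2.3) {\(Z\)};
\draw[fill=black!8] (2,1) rectangle (10,1.6);   \node at (6,1.3) {\(X\)};
\draw[fill=black!25] (10,1) rectangle (13,1.6); \node at (11.5,1.3) {filler};
\draw[fill=black!25] (4,0) rectangle (7,0.6);   \node at (5.5,0.3) {filler};
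\draw[fill=black!8] (7,0) rectangle (15,0.6);   \node at (11,0.3) {\(Y\)};
\draw[->] (-0.3,-0.5) -- (17.8,-0.5) node[right] {time};
\foreach \x in {0,2,4,7,10,13,15,17}{
  \draw (\x,-0.4) -- (\x,-0.6) node[below] {\x};
}
\end{tikzpicture}
\caption{The pattern of a round, drawn for \(t=0\), \(a=b=3\) and \(c=6\).}
\label{fig:round}
\end{figure}

\subsection{Gap structure}

Fix a feasible schedule with makespan at most \(T\). At most one machine is occupied in slot \(0\), and at most two are occupied in slot \(1\). The same holds for slots \(T-1\) and \(T-2\). This accounts for all six idle units in \eqref{eq:three-budgets}. Hence the machines start at times \(0,1,2\), finish at times \(T-2,T-1,T\) in some order, and work without interruption in between.

There are \(n+3\) marks. Apart from the six just listed, each mark \(t\) uses both server slots \(t-1\) and \(t\), and so \(4\le t\le T-4\). Thus, each mark belongs to one machine, and the \(n-1\) marks in \([2,T-2]\) differ pairwise by at least two.

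Since \(3\) and \(T-3\) are not marks, a filler that is not contained in \([2,T-2]\) occupies \([1,4)\) or \([T-4,T-1)\). Let \(r\in\{0,1,2\}\) be the number of these \emph{boundary fillers}. We \emph{retain} all marks in \([2,T-2]\). We also retain \(0\) if there is a filler in \([1,4)\), and \(T\) if there is a filler in \([T-4,T-1)\).

A \emph{gap} is the interval between two consecutive retained marks. Every gap has length at least two, and each of the \(f-r\) non-boundary fillers occupies exactly one gap, called a \emph{filler gap}. The \emph{surplus} of a filler gap is zero. The surplus of any other gap is its length minus two. Gaps outside \([2,T-2]\) have surplus zero, and there are \(n-2\) gaps inside. By \eqref{eq:three-budgets}, the total surplus is
\begin{equation}
\label{eq:surplus}
        (T-4)-2(n-2)-(f-r)=N-2+r .
\end{equation}

A long job is \emph{regular} if both of its ends are retained marks. Its surplus is then the total surplus of the gaps that it contains. An irregular long job has an end in \(\{0,1\}\) or in \(\{T-1,T\}\), on a side without a boundary filler. Hence at most \(2(2-r)\) long jobs are irregular.

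\begin{lemma}[Positive surplus]
\label{lem:surplus}
Every regular long job has surplus at least one. If a regular long job \(J\) has surplus exactly one, then one of the following holds:
\begin{itemize}
\item[\rm(i)] some machine has no retained mark in the closed time interval of \(J\);
\item[\rm(ii)] each of the other two machines processes a long job in the interior of this interval.
\end{itemize}
\end{lemma}

\begin{proof}
Let \(J\) be regular with surplus \(\sigma\le1\), and let \(k\) be the number of its non-filler gaps. Then
\[
        2\equiv e(J)\equiv 2k+\sigma \pmod 3 .
\]
The two ends of a filler gap belong to the same machine. A non-filler gap in \(J\) has length two or three. Its ends belong to different machines, since otherwise it would be a job of that length.

As \(e(J)\ge5\), job \(J\) contains at least two gaps. Its interior marks belong to the other two machines, so its first and last gaps are non-filler gaps. Thus \(k\ge2\), and along the retained marks in the interior of \(J\) the machine changes exactly \(k-2\) times. Two consecutive changes lead away from a machine and back to it. They enclose a job of that machine with a retained mark in its interior, which is therefore a regular long job.

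If \(\sigma=0\), then \(k\equiv1\pmod3\), and so \(k\ge4\). Then \(J\) contains a shorter regular long job, whose surplus is also zero. Taking a shortest such \(J\) gives a contradiction.

If \(\sigma=1\), then \(k\equiv2\pmod3\). For \(k=2\), all retained interior marks belong to one machine, and (i) holds for the remaining machine. For \(k\ge5\), there are at least three changes, which gives (ii).
\end{proof}

\begin{lemma}[Nested triples]
\label{lem:triples}
The long jobs can be partitioned into triples \(\{X,Y,Z\}\) with
\[
        e(Z)\ge e(X)+e(Y)+1 .
\]
\end{lemma}

\begin{proof}
Each gap lies in at most three jobs. By \eqref{eq:surplus} and Lemma~\ref{lem:surplus},
\[
        3(N-2+r)\ge 3N-2(2-r).
\]
This forces \(r=2\), and then equality holds. Hence all long jobs are regular and have surplus exactly one, and every gap with positive surplus lies in three long jobs. Call these gaps \emph{special}. They have length three, and each long job contains exactly one of them. Grouping the long jobs by their special gap gives \(N\) triples.

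Let \(Z\) be a longest job of a triple. If (i) held for \(Z\), the job of the triple on the machine in (i) would be longer than \(Z\). Hence (ii) holds. The two long jobs \(X,Y\) in the interior of \(Z\) must contain the special gap \([u,u+3]\) of \(Z\), so they are the other members of the triple.

Since \(u\) is a mark, one job of the triple starts at \(u\), and this job is not \(Z\). Similarly, \(X\) or \(Y\) completes at \(u+3\). Therefore, \(X\) and \(Y\) overlap exactly in the special gap, and their union has length \(e(X)+e(Y)-3\). Job \(Z\) extends at least two units beyond this union on each side.
\end{proof}

\subsection{The complexity result}

\begin{theorem}
\label{thm:three}
For every fixed \(m\ge3\), the decision version of
\[
        Pm,S1\mid s_j=t_j=1\mid C_{\max}
\]
is strongly NP-complete. In particular, there is no FPTAS unless \(\mathrm P=\mathrm{NP}\).
\end{theorem}

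\begin{proof}
The machines and starting times of the jobs form a certificate that can be checked in polynomial time. For hardness, let \(m=3\). The number of constructed jobs and their lengths are polynomial in \(N\) and the largest item. By Lemma~\ref{lem:three-yes}, a feasible NMTS instance gives \(C^*\le T\).

Conversely, suppose that \(C^*\le T\). In each triple of Lemma~\ref{lem:triples}, the items satisfy \(v_Z\ge v_X+v_Y\). All items together sum to \(2V\), so the \(N\) items \(v_Z\) sum to at least \(V\). By (P), they are exactly the \(c\)-items, and equality holds in every triple. Again by (P), each triple contains one \(a\)-item and one \(b\)-item. Hence the NMTS instance is feasible.

For \(m>3\), apply Lemma~\ref{lem:add-machine} repeatedly with \(D=0\). Finally, \(C^*\) is an integer not exceeding \(E\). An FPTAS run with accuracy \(1/(E+1)\) would thus be an exact pseudo-polynomial algorithm.
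\end{proof}

\section{A Lower Bound on the Additive Error for Four Machines}
\label{sec:four}

The preceding proof depends on the exact deadline, since its equations are obtained by summing inequalities over the whole schedule. On four machines, we force equations locally. Extending the deadline by \(D\) units then destroys only \(O(D+1)\) of them.

\subsection{Balanced quadruples}

Four items of a list of integers form a \emph{balanced quadruple} if they can be split into two pairs with equal sums. It is NP-complete to decide whether the edges of a simple graph can be partitioned into cycles of length four. This is a special case of the theorem of Dor and Tarsi \cite{DT1997}, which covers edge partitions into copies of any fixed connected graph with at least three edges. We encode many independent copies of this problem, using the standard power-sum and greedy constructions of sets with few additive relations.

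\begin{lemma}
\label{lem:encoding}
Let \(G\) be a simple graph with \(\nu\) vertices and \(4q\) edges, where \(q\ge1\). Let \(K\ge1\) be an integer and \(Q=Kq\). In time polynomial in \(\nu\) and \(K\), one can compute a list of \(4Q\) positive integers, each at most \(K^3\nu^{O(1)}\), with the following properties. If the edges of \(G\) can be partitioned into four-cycles, then the list can be partitioned into balanced quadruples. Otherwise, it contains at most \(Q-K\) disjoint balanced quadruples.
\end{lemma}

\begin{proof}
Number the vertices \(1,\ldots,\nu\), put \(R=4\nu^4+1\), and define
\[
        w(i)=i+Ri^2+R^2i^3+R^3i^4,
        \qquad
        x(ij)=4w(\nu)+w(i)+w(j)
\]
for each vertex \(i\) and each edge \(ij\). A sum of four values of \(w\) determines the first four power sums of the vertices involved. By Newton's identities, it determines these vertices as a multiset.

In particular, different edges have different values. Moreover, two pairs formed from four distinct edges have equal sums exactly when they have the same multiset of endpoints. This happens exactly when they are the two pairs of opposite edges of a four-cycle. Finally, all edge values lie in \((4w(\nu),6w(\nu)]\). Hence no signed sum of the values of one, two or three distinct edges is zero.

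For \(k=1,\ldots,K\), copy \(k\) consists of the items \(\mu_kx(ij)\), one for each edge. Choose \(\mu_k\) as the least positive integer such that no balanced quadruple within copies \(1,\ldots,k\) meets both copy \(k\) and an earlier copy. There are at most \(16q(4Q)^3\) equations to avoid. Each is linear in \(\mu_k\) with a non-zero coefficient, by the last observation. Therefore \(\mu_k\le16q(4Q)^3+1\), and \(\mu_k\) can be found by enumeration.

The balanced quadruples of the resulting list are exactly the four-cycles within single copies. If \(G\) has no partition into four-cycles, each copy contains at most \(q-1\) disjoint ones.
\end{proof}

\subsection{Window structure}

Let \(m=4\), and let a list of \(4Q\) positive integers be given. For each item \(v\), create a \emph{long job} of length \(8v+1\). Let \(L\) be the total length of the long jobs. Add \(f\) \emph{fillers} of length four and set the deadline \(T\), where
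\[
        f=\frac L4-9Q,
        \qquad
        T=\frac L2-9Q+7 .
\]
Here \(L\) is a multiple of four and \(L\ge36Q\), so \(f\) is a non-negative integer. We have
\begin{equation}
\label{eq:four-budgets}
        4T-E=28,
        \qquad
        T-2n=Q+7 .
\end{equation}

\begin{lemma}
\label{lem:four-yes}
If the list can be partitioned into balanced quadruples, then \(C^*\le T\).
\end{lemma}

\begin{proof}
We process one quadruple per round, beginning with \(t=3\). Let its jobs be \(X_1,Y_1,X_2,Y_2\), with lengths satisfying \(x_1+y_1=x_2+y_2\). Put
\[
        B=\frac{x_1+y_1-10}2,
        \qquad
        t'=t+2B+1,
        \qquad
        l_1=\frac{x_1-7}2,
        \qquad
        l_2=\frac{x_2-5}2 .
\]
All lengths are at least nine, so \(l_1,l_2\in\{1,\ldots,B-2\}\). They are distinct, because \(l_1\) is odd and \(l_2\) is even. Use the following server slots, with one filler for each \(l\in\{1,\ldots,B-2\}\setminus\{l_1,l_2\}\):
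\[
\begin{array}{l|ccccc}
 & X_1 & X_2 & Y_1 & Y_2 & \text{filler}\\ \hline
\text{loading}   & t-3      & t-1      & t+2l_1 & t+2l_2 & t+2l\\
\text{unloading} & t+2l_1+3 & t+2l_2+3 & t'+1   & t'+3   & t+2l+3
\end{array}
\]
The next round uses \(t'\) in place of \(t\).

Between \(t\) and \(t'\), the current round loads in slots \(t+2,t+4,\ldots,t'-5\) and unloads in slots \(t+5,t+7,\ldots,t'-2\). In this range, the preceding round uses only slots \(t+1\) and \(t+3\), and the following round uses only slots \(t'-3\) and \(t'-1\). Hence there is no server conflict.

Every loading except the first four immediately follows an unloading. Thus at most four jobs are in progress at any time, and each job can be assigned to a machine that is available when it starts. The number of fillers is \(\sum(B-4)=f\), and the makespan is \(3+\sum(2B+1)+4=T\).
\end{proof}

\begin{lemma}[Robust converse]
\label{lem:four-no}
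If \(C^*\le T+D\) for an integer \(D\ge0\), then the list contains at least \(Q-108(D+7)\) disjoint balanced quadruples.
\end{lemma}

\begin{proof}
Put \(h=D+7\), and consider an optimal schedule in the slots \(0,\ldots,T+D-1\). By \eqref{eq:budgets} and \eqref{eq:four-budgets}, there are \(4h\) idle units and \(Q+h\) free slots.

\paragraph{Step 1: Most free slots are shared by four long jobs.}
Call a long job \emph{clean} if no machine is idle in any of its slots. At most \(12h\) long jobs are not clean. By Lemma~\ref{lem:marks}(b), the server operations strictly between the loading and the unloading of a clean job come in pairs. Its length is odd, so it contains a free slot. Assign each clean job to one free slot that it contains.

A free slot is a \emph{joint} if four jobs are assigned to it. No slot receives more than four jobs, so the number of free slots that are not joints is at most
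\[
        4(Q+h)-(4Q-12h)=16h .
\]
A \emph{window} is a pair \(t<t'\) of consecutive free slots, together with the slots between them. It is \emph{good} if \(t\) and \(t'\) are joints and no machine is idle between them. Of the \(Q+h-1\) windows, at most \(32h+4h=36h\) are not good. Call a window \emph{central} if it is good and lies between two adjacent good windows. The number of central windows is at least
\[
        (Q+h-1)-2-3\cdot36h\ge Q-108h .
\]

\paragraph{Step 2: The structure of a good window.}
Let \(t<t'\) be the ends of a good window. Call the four jobs assigned to \(t\) \emph{incoming}, and the four jobs assigned to \(t'\) \emph{outgoing}. These eight jobs are distinct. Hence all incoming jobs are unloaded, and all outgoing jobs are loaded, between \(t\) and \(t'\). Any other job that meets the window lies strictly between \(t\) and \(t'\). It is a filler, since otherwise it would be a clean job without a free slot.

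By Lemma~\ref{lem:marks}(b), the slots \(t+1,\ldots,t'-1\) contain unloadings and loadings alternately, beginning with an unloading and ending with a loading. Write \(t'=t+2B+1\), where \(B\ge4\). A filler in the window cannot be unloaded before slot \(t+5\) or loaded after slot \(t'-5\). Therefore,
\begin{equation}
\label{eq:window-ends}
\begin{aligned}
        &\text{two incoming jobs are unloaded in slots } t+1 \text{ and } t+3,\\
        &\text{two outgoing jobs are loaded in slots } t'-3 \text{ and } t'-1 .
\end{aligned}
\end{equation}
For \(1\le l\le B-2\), a filler is loaded in slot \(t+2l\) if and only if a filler is unloaded in slot \(t+2l+3\). Hence the other two incoming jobs \(X_1,X_2\) and the other two outgoing jobs \(Y_1,Y_2\) can be numbered so that \(X_i\) is unloaded three slots after \(Y_i\) is loaded. Thus,
\begin{equation}
\label{eq:pair-length}
        e(X_i)+e(Y_i)=C_{Y_i}-S_{X_i}+4,
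        \qquad i=1,2 .
\end{equation}

\paragraph{Step 3: A central window gives a balanced quadruple.}
Suppose that the window is central. Apply \eqref{eq:window-ends} to it and to the preceding window. Of the four jobs assigned to \(t\), two are loaded in slots \(t-3\) and \(t-1\), and two are unloaded in slots \(t+1\) and \(t+3\). No job has both properties, since long jobs have length at least nine. Hence \(X_1\) and \(X_2\) are the jobs loaded in slots \(t-3\) and \(t-1\). Symmetrically, \(Y_1\) and \(Y_2\) are the jobs unloaded in slots \(t'+1\) and \(t'+3\).

The two sums in \eqref{eq:pair-length} therefore differ by at most four. Both are congruent to \(2\) modulo \(8\), so they are equal, and the four items form a balanced quadruple.

Finally, a job assigned to a joint \(t\) can be used only by the two windows that meet at \(t\). The left one uses it only if it is loaded no later than slot \(t-5\), and the right one only if it is loaded in slot \(t-3\) or \(t-1\). Hence the quadruples of different central windows are disjoint.
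\end{proof}

\subsection{The inapproximability result}

\begin{theorem}
\label{thm:four}
Fix \(m\ge4\), \(c>0\) and \(0<\varepsilon\le1/4\). Unless \(\mathrm P=\mathrm{NP}\), no pseudo-polynomial algorithm for \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) always returns a schedule with
\[
        C_{\max}\le C^*+c\,(C^*)^{1/4-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let \(G\) be a graph as in Lemma~\ref{lem:encoding}. Construct its list with a parameter \(K\), and then the four-machine instance for this list. Apply Lemma~\ref{lem:add-machine} \(m-4\) times. The resulting instance has the deadline \(T'=T+2(m-4)\). Both \(T'\) and its total length are at most \(K^4\nu^{d}\), for a constant \(d\ge1\) depending only on \(m\). Set
\[
        K=\nu^{\lceil d/\varepsilon\rceil},
        \qquad
        D=\bigl\lfloor c\,(T')^{1/4-\varepsilon}\bigr\rfloor .
\]
Then \(D\le cK^{1-4\varepsilon}\nu^{d}\le cK\nu^{-3d}\). We may assume that \(\nu\) exceeds any fixed constant, and so
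\[
        108\,(4^{m-4}D+7)<K .
\]

Suppose that the algorithm in the statement exists. On this instance, it runs in time polynomial in \(\nu\). If \(G\) has a partition into four-cycles, then \(C^*\le T'\) by Lemmas~\ref{lem:four-yes} and~\ref{lem:add-machine}, and the returned makespan is at most \(T'+D\).

Conversely, suppose that the returned makespan is at most \(T'+D\). By Lemma~\ref{lem:add-machine}, the four-machine instance has a schedule with makespan at most \(T+4^{m-4}D\). Lemma~\ref{lem:four-no} gives more than \(Q-K\) disjoint balanced quadruples. By Lemma~\ref{lem:encoding}, \(G\) has a partition into four-cycles. The algorithm thus decides an NP-complete problem in polynomial time.
\end{proof}

\begin{remark}
Rounding all starting times of a non-integral schedule down preserves feasibility, because all lengths are integers. Hence Theorems~\ref{thm:three} and~\ref{thm:four} also hold when real starting times are allowed. Multiplying all data by \(s\) then extends them to \(s_j=t_j=s\) for every fixed positive integer \(s\).
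\end{remark}

\section{A Constant Additive Error on Two Machines}
\label{sec:two}

Let \(m=2\). A job is \emph{short} if its length is three, and \emph{ordinary} otherwise. Let \(f\) be the number of short jobs. The \emph{imbalance} of a partition of a job set into two parts is the absolute difference of their total lengths. Let \(\Delta\) be the minimum imbalance of the set of ordinary jobs, and define
\[
        F=\sum_{j:\,e_j\ge4}\left\lfloor\frac{e_j-4}{3}\right\rfloor,
        \qquad
        \Lambda=\max\{2,\ \Delta-3f,\ f-F\}.
\]
In this section, the \emph{idle time} of a schedule is \(2C_{\max}-E\).

\subsection{A lower bound}

\begin{lemma}
\label{lem:two-lower}
Every feasible schedule has idle time at least \(\Lambda\).
\end{lemma}

\begin{proof}
One machine is idle in the first slot, and one is idle in the last slot. Moreover, the idle time is at least the difference of the machine loads, which is at least \(\Delta-3f\). It remains to prove the bound \(f-F\).

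If the other machine is idle in some slot of a short job, charge one such idle unit to that job. Otherwise, the other machine cannot change jobs within these three slots, since the first and the third are used by the server. The short job then lies strictly between the two server slots of an ordinary job \(H\), which we call its host.

Job \(H\) hosts at most \(\lfloor(e(H)-2)/3\rfloor\le\lfloor(e(H)-4)/3\rfloor+1\) short jobs. If it hosts more than \(\lfloor(e(H)-4)/3\rfloor\), they cover all but at most one of its processing slots. Then a short job is loaded immediately after \(H\) is loaded, or unloaded immediately before \(H\) is unloaded. In this server slot of \(H\), the other machine is idle by Lemma~\ref{lem:marks}(b). Charge that idle unit to \(H\).

At least \(f-F\) charges are made. An idle unit is charged only to the job that occupies the other machine in the same slot, and no job is charged twice. Hence the charged units are distinct.
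\end{proof}

\subsection{Chains}

A \emph{chain from \(g_0\) to \(g_k\)} consists of jobs \(H_1,\ldots,H_k\), called \emph{carriers}, disjoint sets \(\mathcal N_1,\ldots,\mathcal N_k\) of further jobs, and integers \(g_0,\ldots,g_k\ge2\) such that
\[
        w_i=e(H_i)-g_{i-1}-g_i-e(\mathcal N_i)\ge0,
        \qquad i=1,\ldots,k .
\]
We call \(w_i\) the \emph{room} of \(H_i\). The chain is \emph{closed} if \(g_0=g_k=2\).

A chain defines a schedule. The carriers alternate between the machines, and \(H_{i+1}\) starts \(g_i\) units before \(H_i\) completes. The jobs of \(\mathcal N_i\) are processed consecutively on the machine not used by \(H_i\), beginning \(g_{i-1}\) units after \(H_i\) starts. This schedule is feasible by Lemma~\ref{lem:marks}(a), and its idle time is
\begin{equation}
\label{eq:chain-idle}
        g_0+g_k+\sum_{i=1}^k w_i .
\end{equation}
Chains can be reversed, and two chains can be concatenated at a common end value. An end value can be lowered to two, which increases the room of the adjacent carrier by the same amount.

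The \emph{capacity} of a chain is \(\sum_i\lfloor w_i/3\rfloor\), the number of short jobs that fit into its rooms. Its \emph{residue} is \(\sum_i(w_i\bmod3)\), the total room that then remains.

We shall use the following \emph{joining operation}. Suppose that we are given chains from \(2\) to values \(g\in\{2,3,4,5\}\), in which all rooms are multiples of three. For each \(g\ge3\), pair the chains ending in \(g\), and concatenate one chain of each pair with the reverse of the other. If a chain remains unpaired, lower its end value to two. Finally, concatenate all these closed chains. At most three rooms have grown, by \(1\), \(2\) and \(3\), respectively. The result is a closed chain with residue at most three.

\begin{lemma}[Initial chain]
\label{lem:initial-chain}
Suppose that there is an ordinary job. In \(O(nE)\) time, one can arrange all ordinary jobs in a closed chain with total room at most \(\max\{\Delta-4,6\}\), in which the carriers other than the last contribute at most three to the residue.
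\end{lemma}

\begin{proof}
We begin with an observation. Process two sets of jobs without interruption, one from time zero and the other from time \(p\ge2\). If the second set is empty, regard \(p\) as its only mark. Suppose that marks of different machines differ by at least two. Sort all marks and split them into maximal groups belonging to one machine. If the first and the last group consist of one mark each, then we have a chain without room. Indeed, every other group lies inside one job, its carrier. The jobs between the marks of a group form \(\mathcal N_i\), and the \(g_i\) are the distances between consecutive groups.

Compute a partition of the ordinary jobs with imbalance \(\Delta\) by the subset-sum dynamic program.

\paragraph{Case 1: \(\Delta\ge7\).}
Start the heavier part at time zero and the lighter part at time \(p=\lfloor\Delta/2\rfloor\), each in any order. Suppose that two marks of different machines differ by at most one. The total lengths completed by these marks differ by some \(d\in\{p-1,p,p+1\}\), in favour of the heavier part. Exchanging the remaining jobs of the two machines gives imbalance \(|2d-\Delta|\le3\), a contradiction.

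Every job in the heavier part has length at least \(\Delta\), since otherwise moving it would reduce the imbalance. Hence the first and the last group of marks are singletons, and we have a chain without room from \(p\) to \(\Delta-p\). Lower both end values to two. The total room becomes \(\Delta-4\), and only the first and the last carrier have room.

\paragraph{Case 2: \(\Delta\le6\).}
Consider any non-empty set of ordinary jobs with a partition of imbalance \(\delta\le6\). If \(\delta\le3\), start the lighter part at time zero and the heavier part at time two. If \(\delta\ge4\), do the opposite. The last marks of the two machines then differ by \(g=\delta+2\) or \(g=\delta-2\), respectively, so \(2\le g\le5\).

Suppose that marks of different machines differ by at least two. All lengths are at least four, so the first job completes after time two. The job that completes last starts at most one unit after the last mark of the other machine, and therefore before that mark. By the observation, we have a chain without room from \(2\) to \(g\).

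Otherwise, cut the two job sequences at two marks that differ by at most one. The jobs before the cut have imbalance at most three, and those after the cut have imbalance at most \(g+1\le6\). Both sets are non-empty, because neither the two first marks nor the two last marks are within distance one. Treat both sets recursively.

After fewer than \(n\) cuts, all ordinary jobs lie in chains without room from \(2\) to values in \(\{2,3,4,5\}\). The joining operation gives a closed chain with total room at most six and residue at most three.
\end{proof}

We next pull this chain apart from one end. Its capacity grows in small steps, while its residue remains bounded.

\begin{lemma}[Gradual expansion]
\label{lem:expansion}
In \(O(nE)\) time, one can compute a sequence of closed chains of all ordinary jobs that begins with the chain of Lemma~\ref{lem:initial-chain} and ends with a chain of capacity \(F\). Every chain in the sequence has residue at most ten, and each step increases the capacity by \(0\), \(1\) or \(2\).
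\end{lemma}

\begin{proof}
We maintain a closed chain \(\Gamma\), initially that of Lemma~\ref{lem:initial-chain}, and a pool of jobs, initially empty. A pool job of length \(e\) is regarded as a one-carrier chain from \(2\) to \(2+((e-4)\bmod3)\), with room \(3\lfloor(e-4)/3\rfloor\). Joining these chains preserves their total capacity, as the end value five does not occur. The current member of the sequence is \(\Gamma\) followed by the joined pool.

Let \(H_k\) be the last carrier of \(\Gamma\). Until \(\Gamma\) is empty, apply the appropriate one of the following steps.
\begin{itemize}
\item[(a)] If \(\mathcal N_k\ne\emptyset\), remove a job \(J\) from \(\mathcal N_k\) and make it a new last carrier, with \(\mathcal N_{k+1}=\emptyset\), \(g_k=e(J)-2\) and \(g_{k+1}=2\). The room of \(H_k\) grows by four, and the new carrier has no room.
\item[(b)] If \(\mathcal N_k=\emptyset\) and \(g_{k-1}>2\), decrease \(g_{k-1}\) by one. The rooms of \(H_{k-1}\) and \(H_k\) each grow by one.
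\item[(c)] If \(\mathcal N_k=\emptyset\) and \(g_{k-1}=2\), move \(H_k\) to the pool. Its room was \(e(H_k)-4\), so the total capacity is unchanged.
\end{itemize}
Each step increases the capacity by \(0\), \(1\) or \(2\). Job \(J_j\) is moved at most once by (a) and once by (c), and it is the last carrier in at most \(e_j\) steps of type (b). Hence there are \(O(E)\) steps, each taking \(O(n)\) time. At the end, all ordinary jobs are in the pool, and the capacity is \(F\).

The steps preserve the following invariant: only the last two carriers of \(\Gamma\) can be new or have an altered room, and only the last one if \(\mathcal N_k\ne\emptyset\). The last two carriers contribute at most four to the residue. The other carriers of \(\Gamma\) contribute at most three by Lemma~\ref{lem:initial-chain}, and the pool contributes at most three.
\end{proof}

\subsection{The approximation guarantee}

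\begin{theorem}
\label{thm:two}
For problem \(P2,S1\mid s_j=t_j=1\mid C_{\max}\), a schedule with
\[
        C_{\max}\le\frac{E+\Lambda}2+6\le C^*+6
\]
can be computed in \(O(nE)\) time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two-lower}, it suffices to achieve idle time at most \(\Lambda+12\). Two short jobs loaded in consecutive slots form a block of length four with idle time two. If all jobs are short, these blocks and at most one single job give idle time at most \(f+2\le\Lambda+2\). Assume from now on that there is an ordinary job.

If the initial chain has capacity at least \(f\), put all short jobs into its rooms. By \eqref{eq:chain-idle}, the idle time is at most \(\max\{\Delta,10\}-3f\le\Lambda+8\).

Otherwise, take the last chain in Lemma~\ref{lem:expansion} whose capacity \(\kappa\) is at most \(f\), and put \(\kappa\) short jobs into its rooms. The idle time is now at most \(4+10=14\). Let \(r=f-\kappa\) be the number of remaining short jobs. If the chain is the final one, then \(r=f-F\). If it is not, then \(r\le1\). In both cases, \(r\le\Lambda\).

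In the schedule of a closed chain with makespan \(C\), one machine is available from time \(C-2\), and slot \(C-2\) is free. Loading a short job there increases the makespan by one and reduces the idle time by one. Symmetrically, a short job can be attached at the beginning. Attach one job in this way if \(r\) is odd, and two jobs if \(r\) is even and positive. Append the others in blocks of two. The idle time is at most \(14\) if \(r=0\), and at most \(12+r\) otherwise. Since \(\Lambda\ge\max\{2,r\}\), the claim follows.
\end{proof}

\begin{corollary}
\label{cor:asymptotic}
For \(m=2\) and every \(\varepsilon>0\), a schedule with \(C_{\max}\le(1+\varepsilon)C^*+6\) can be computed in time polynomial in the input size and \(1/\varepsilon\). For fixed \(m\ge4\), no such scheme exists with any constant in place of \(6\), unless \(\mathrm P=\mathrm{NP}\).
\end{corollary}

\begin{proof}
Let \(m=2\). If \(E\le16n/\varepsilon\), apply Theorem~\ref{thm:two}. Otherwise, use the FPTAS for \(P2\mid\mid C_{\max}\) \cite{Sahni1976} to obtain machine loads of at most \((1+\varepsilon/2)C^*\). Process the jobs of the first machine without interruption. Then schedule those of the second machine one after another, each at the earliest feasible time.

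We count the rejected starting times as in \cite[Lemma 6.2]{HW2026a}. The tested loading slots increase strictly, and so do the tested unloading slots. Hence each server operation of the first machine causes at most two rejections. The total delay is at most \(4n<\varepsilon E/4\le\varepsilon C^*/2\).

For \(m\ge4\), running such a scheme with \(\varepsilon=1/E\) would give a constant additive error in pseudo-polynomial time. This is excluded by Theorem~\ref{thm:four}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We examined the unit loading--unloading model with a fixed number of machines, where load balancing alone is solvable in pseudo-polynomial time. On two machines, the optimal makespan is determined to within six units by one subset-sum computation and one counting bound. On three or more machines, the server makes the problem strongly NP-hard. On four or more machines, the worst-case additive error of every pseudo-polynomial algorithm grows at least like a power of the optimal makespan, unless \(\mathrm P=\mathrm{NP}\).

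Three questions remain. The first is whether the error in Theorem~\ref{thm:two} can be removed, which is the case \(s=1\) of the question in \cite{HW2026b}. The second is whether a constant additive error is attainable in pseudo-polynomial time on three machines, since Theorem~\ref{thm:three} excludes only exact solutions. The third is to determine the best exponent in Theorem~\ref{thm:four}. The value \(1/4\) comes from the size of the numbers in Lemma~\ref{lem:encoding}, and a more economical encoding would improve it without any change to the scheduling argument.

\end{document}
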